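# The smallest typical number of equilibria in large non-reciprocal complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ variables that relax at a common rate and are driven by an isotropic Gaussian force field. The gradient and divergence-free parts of the field derive from the same smooth, completely monotone covariance, with reciprocity $0<\tau\le1$. For every disorder strength $\gamma>1$, we find the best lower bound on the quenched complexity of equilibria that holds for all such covariances. The bound is explicit and positive, holds with probability tending to one, and is approached by fields with many separated length scales. It follows that the annealed complexity exceeds the quenched one by less than $\pi/4$, and that this constant is optimal. At each such $(\gamma,\tau)$, the nearly extremal fields have exponentially fewer equilibria than the replica-symmetric formula predicts. The proofs make no assumption about replica symmetry.

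---

Large random systems with non-reciprocal interactions can have exponentially many equilibria. The Kac–Rice formula gives their mean number [1–3], but the mean may be carried by rare samples. Lacroix-A-Chez-Toine, Le Doussal and Ros [4] recently computed the typical number in the model of Fyodorov and Khoruzhenko [2], within a replica-symmetric (RS) ansatz. The growth rate of the mean depends only on the strength of the disorder. The typical rate found in [4] depends also on the reciprocity and on the shape of the covariance.

We ask how far this dependence can go. At fixed disorder and reciprocity, how few equilibria can a typical sample have? We answer the question exactly, with a lower bound for every covariance in the class defined below and a matching family of examples.

## Model and earlier results

We use the rescaled variables of [4], with relaxation rate one:
$$\dot x=-x+F(x),\qquad F_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij},\qquad x\in\mathbb R^N .$$
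The fields $V$ and $A=-A^T$ are independent, centred and Gaussian. With $\Delta=|x-y|^2/2N$,
$$\mathbb E\,V(x)V(y)=N\tau\,\Gamma(\Delta),\qquad \mathbb E\,A_{ij}(x)A_{kl}(y)=N(1-\tau)\,\Gamma(\Delta)\,(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}).$$
We call $\Gamma$ *admissible* if $\Gamma(\Delta)=\int e^{-s\Delta}\sigma(ds)$, where $\sigma$ is a finite positive measure with finite fourth moment. This is the setting of the main text of [4]. The disorder strength is $\gamma=\Gamma''(0)$.

Let $\mathcal N$ be the number of equilibria. For $\gamma>1$ the annealed complexity is [1,2]
$$\Sigma(\gamma)=\lim_{N\to\infty}\frac1N\ln\mathbb E\,\mathcal N=\frac12\Big(\frac1\gamma-1+\ln\gamma\Big).$$
The RS prediction [4] for the quenched complexity, the limit of $N^{-1}\mathbb E\ln(1+\mathcal N)$, is
$$\Xi_{\rm RS}=\Sigma-\frac{\tau(\gamma-1)^2v}{2\gamma(1+\tau v)},\qquad v=\frac{\Gamma''(\Delta_*)}{\gamma},\qquad \Gamma'(\Delta_*)-\Gamma'(0)=\Delta_*>0 .$$
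Since $\Gamma''$ decreases, $v\le1/\gamma$. Hence for every covariance
$$\Xi_{\rm RS}\ge\Xi_0:=\Sigma-\frac{\tau(\gamma-1)^2}{2\gamma(\gamma+\tau)}>\Sigma-\frac12 .\tag{1}$$
The authors of [4] check local stability of the ansatz for particular covariances. They leave open the possibility of discontinuous symmetry breaking.

The closest rigorous results on typical counts are those of Subag [5] and Kivimae [6]. They use second moments in pure spherical models, in regimes where the typical and mean rates agree. Replica symmetry breaking in complexities has been studied non-rigorously in [7,8]. We know of no earlier published proof that the present model has exponentially many equilibria with probability tending to one.

## The smallest typical number of fixed points

Put $\beta=\arctan\sqrt\tau$ and
$$T(\vartheta)=\exp\int_0^\vartheta\frac{2\sin u}{\cos(2\beta-u)}\,du .$$
For $\gamma>1$, the first equation below has a unique solution $\vartheta\in(0,\beta)$, and the second defines $\Xi_*$:
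$$\gamma=T(\vartheta)\,\frac{\tan\beta}{\tan(\beta-\vartheta)},\qquad \Xi_*(\gamma,\tau)=\frac12\left[\ln\frac{\tan\beta}{\tan(\beta-\vartheta)}-\frac{\sin2\vartheta}{\sin2\beta}\right].\tag{2}$$

**Theorem.** *Let $\gamma>1$, $0<\tau\le1$ and $\delta>0$.*

*(i) For every admissible $\Gamma$ with $\Gamma''(0)=\gamma$,*
$$\mathbb P\big(\mathcal N\ge e^{N(\Xi_*-\delta)}\big)\to1\qquad(N\to\infty).$$

*(ii) Fix $n$ large enough, and then $\Lambda$ large enough. For the admissible covariance*
$$\Gamma(\Delta)=\frac\gamma n\sum_{j=1}^n\Lambda^{-2j}e^{-\Lambda^j\Delta}\tag{3}$$
*one has $\mathbb P\big(\mathcal N\le e^{N(\Xi_*+\delta)}\big)\to1$.*

Since $\mathbb E\,\mathcal N\le e^{CN}$, the variables $N^{-1}\ln(1+\mathcal N)$ are uniformly integrable. So $\Xi_*$ is the infimum of the quenched complexity over admissible covariances, whether that complexity is defined by a lower or an upper limit.

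**Corollary.** *Let $\gamma>1$ and $0<\tau\le1$.*

*(a) $\Xi_*>0$. Thus every admissible covariance typically gives exponentially many equilibria.*

*(b) The gap $\Sigma-\Xi_*$ increases strictly with $\gamma$, and*
$$\lim_{\gamma\to\infty}(\Sigma-\Xi_*)=\int_0^\beta\frac{\sin u\,du}{\cos(2\beta-u)}\le\frac\pi4,$$
*with equality at $\tau=1$.*

*(c) $\Xi_*<\Xi_0$. Thus the RS formula fails for the covariances (3), with $n$ and then $\Lambda$ large.*

### Gradient field and vicinity of the transition

For $\tau=1$, formula (2) becomes
$$\gamma=e^{2\vartheta}\tan\Big(\frac\pi4+\vartheta\Big),\qquad \Xi_*=\frac12\ln\tan\Big(\frac\pi4+\vartheta\Big)-\frac12\sin2\vartheta .$$
At $\gamma=2$ this gives $\Xi_*\approx0.007$. For comparison, $\Sigma\approx0.097$, and $\Xi_{\rm RS}\approx0.054$ for a single exponential.

Expanding (2) as $\gamma\downarrow1$ gives
$$\Xi_*\sim\frac{1-\tau}{4(1+\tau)}(\gamma-1)^2\quad(\tau<1),\qquad \Xi_*\sim\frac{(\gamma-1)^3}{48}\quad(\tau=1).$$
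For $\tau<1$, the critical amplitude predicted in [4] is therefore the optimal lower bound, uniformly in the covariance. For $\tau=1$ the predicted amplitude is $1/6$, eight times the uniform one. That prediction concerns a fixed shape of covariance, and it cannot hold uniformly over shapes.

## Discussion

The dependence on the covariance is stronger than the RS formula allows, since (1) would bound the gap by $1/2$. It is nevertheless limited. No admissible covariance removes the exponential growth of the typical count at any $\gamma>1$.

The examples (3) explain the value of the bound. Their equilibria form a tree, with one generation per length scale. The mean count includes lineages that pass through generations with exponentially small expected population. Such lineages are absent from typical samples. The same mechanism governs Derrida's generalized random energy model [9,10], which Fyodorov and Bouchaud realized with multiscale isotropic potentials [11]. The main work here is to prove that no other covariance does worse, although a general field has no tree built into it.

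We do not determine the quenched complexity of an individual covariance. We also do not treat a fixed instability index, unequal relaxation rates, non-proportional covariances for $V$ and $A$, or $\tau=0$.

## Materials and Methods

The law of $F$ is symmetric, so we count the zeros of $f(x)=x+F(x)$. Write $J=\nabla f$ and $m(x)=N^{-1}\operatorname{Tr}J(x)$.

### A constrained path problem

At disorder strength $t$, a Jacobian with normalized trace $m$, where $|m|\le(1+\tau)\sqrt t$, has determinant of size $e^{N\Psi_t(m)}$, with
$$\Psi_t(m)=\frac{m^2}{2(1+\tau)t}-\frac12+\frac12\ln t .$$
For a path $m\in H^1[0,\gamma]$ with $m(0)=1$, put
$$S(t)=\Psi_t(m(t))-\frac1{2\tau}\int_0^tm'(u)^2\,du .$$
For the field (3), $S(t)$ is the annealed complexity of a lineage stopped at accumulated disorder $t$. Call the path *feasible* if $S\ge0$ on $[1,\gamma]$.

**Proposition 1.** *The maximum of $S(\gamma)$ over feasible paths is $\Xi_*$. It is attained by a path $m_*$ with $|m_*(t)|\le(1+\tau)\sqrt t$ on $[1,\gamma]$.*

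This and the Corollary are proved in S1. Part (ii) of the Theorem is deduced in S6.

### The smoothed count

Let $\varphi_C$ be the centred Gaussian density with covariance $C$, and $\varphi_\varepsilon=\varphi_{\varepsilon I}$. Define
$$Z=\int_{\mathbb R^N}\varphi_\varepsilon(f(x))\,e^{-N(m(x)-\bar m)^2/2\varepsilon}\,dx,\qquad G_N(\varepsilon,\bar m)=\frac1N\,\mathbb E\ln Z .$$

**Proposition 2.** *For every admissible $\Gamma$ with $\Gamma''(0)=\gamma$ and every $\varepsilon>0$,*
$$\liminf_N G_N(\varepsilon,m_*(\gamma))\ge\Xi_*-\Psi_\gamma(m_*(\gamma)).$$

The proof, in S3 and S4, replaces the missing tree by the family of covariances $\Gamma(\cdot+\alpha)$. Along this family, the derivative of $G_N$ is bounded below by the derivative for the tree plus a two-replica term. We prove that this term is nonnegative as long as the Gibbs measure does not condense in small balls. Positive complexity, in turn, rules out condensation.

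### From the smoothed count to equilibria

In S5 we reveal the high Taylor degrees of $V$ one after another. Their contributions at separated points are almost independent. This lowers $\varepsilon$ to $e^{-N^{1/10}}$ at an arbitrarily small exponential cost. Newton's method then produces exact zeros, which proves part (i).

# Supplementary Information

We write $\|x\|=|x|/\sqrt N$, and $B(x,r)$ for a ball in this norm. "W.h.p." means with probability tending to one. Constants $c,C$ do not depend on $N$.

## S1. The path problem

Put $g=m'/\tau$ and $y=m/((1+\tau)t)$. Then
$$S'=\tfrac12\big[t^{-1}-y^2-\tau(y-g)^2\big].\tag{S1}$$
By Cauchy–Schwarz,
$$S(1)\le\Psi_1(m(1))-\frac{(m(1)-1)^2}{2\tau}=-\frac{(m(1)-1-\tau)^2}{2\tau(1+\tau)} .$$
So every feasible path has $m(1)=1+\tau$ and $S(1)=0$.

**The optimal path.** Take $m_*=1+\tau t$ on $[0,1]$. Let $t_1=T(\vartheta)$. For $t=T(u)$ with $0\le u\le\vartheta$, take $m_*=(1+\tau)\sqrt t\cos u$. Differentiation gives
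$$g_*=\frac{\sin(\beta-u)}{\sqrt t\,\sin\beta},\qquad y_*-g_*=\frac{\sin u}{\sqrt{\tau t}},$$
so $S_*=0$ on $[1,t_1]$ by (S1).

On $[t_1,\gamma]$ keep $g_*$ constant. The first equation in (2) says that $m_*(t_1)=g_*(\gamma+\tau t_1)$. Hence $m_*(t)=g_*(\gamma+\tau t)$ on this interval, $y_*(\gamma)=g_*$, and
$$2tS_*'=1-\frac{g_*^2\,(\gamma^2/t+\tau t)}{1+\tau}.$$
The right side vanishes at $t_1$ and increases strictly up to $\gamma$. Thus the path is feasible and $S_*(\gamma)>0$. By (S1) we also have $y_*^2\le1/t$ on $[1,\gamma]$. Finally,
$$S_*(\gamma)=\tfrac12\ln(\gamma/t_1)+\tfrac12g_*^2(\gamma+\tau t_1)-\tfrac12(1+\tau)\cos^2\vartheta=\Xi_* .$$

**Optimality.** For a feasible path put $E=S-S_*-(y_*-g_*)(m-m_*)$. The right side of (S1) is concave in $(m,m')$, with partial derivatives $y'$ and $y-g$. Therefore
$$E'\le g_*'\,(m-m_*).\tag{S2}$$
On $(1,t_1)$ we have $g_*'<0$, and feasibility gives $m_*-m\le E/(y_*-g_*)$. Hence $dE/du\le k(u)E$, where
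$$k(u)=\frac{\cos(\beta-u)+\sin(\beta-u)\sin u/\cos(2\beta-u)}{\cos\beta\,\sin u}\le\frac2u+C .$$
Here we used $\sin u\le\cos(2\beta-u)$ and $\beta\le\pi/4$.

We claim that $E=O(u^3)$ as $u\to0$. Put $e=1-\sqrt t\,y$, $w=t-1$ and $\bar e=\max_{[1,t]}|e|$. Then
$$0\le S(t)\le w\bar e-\frac\tau2\int_1^t(y-g)^2,\qquad (1+\tau)\sqrt t\,e'=\frac{1-\tau}2\,y+\tau(y-g).$$
These relations give $\bar e\le C[(1-\tau)w+w\sqrt{\bar e}\,]$. Since $w=O(u^2)$ for $\tau<1$ and $w=O(u)$ for $\tau=1$, we get $\bar e=O(u^2)$. Thus $m-m_*=O(u^2)$ and $S=O(u^3)$, proving the claim.

Gronwall's inequality, started from $u_0\downarrow0$, now gives $E(t_1)\le0$. By (S2), $E$ is nonincreasing afterwards. Since $E(\gamma)=S(\gamma)-\Xi_*$, Proposition 1 follows. ∎

**Proof of the Corollary.** Part (a) was shown above.

For (b), differentiating (2) gives $d\Xi_*/d\gamma=\frac12(\gamma^{-1}-g_*^2)$, where $g_*$ is the final slope parameter. Hence
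$$\frac{d}{d\gamma}(\Sigma-\Xi_*)=\tfrac12(g_*^2-\gamma^{-2})>0,\qquad\text{because}\quad \gamma g_*=\sqrt{t_1}\,\frac{\cos(\beta-\vartheta)}{\cos\beta}>1 .$$
As $\vartheta\to\beta$, the gap tends to $\frac12\ln T(\beta)$. The integrand in (b) is at most one, with equality when $\beta=\pi/4$.

For (c), maximize $S(\gamma)$ subject only to $m(1)=1+\tau$ and $S(1)=0$. The unique maximizer has $g=(1+\tau)/(\gamma+\tau)$ on $[1,\gamma]$, and its value is $\Xi_0$. It differs from $m_*$, whose slope is not constant. ∎

## S2. Local estimates

Let $D=-\Gamma'$, $R=\Gamma''$ and $d=x-y$. Differentiating the covariances gives
$$\begin{gathered}\operatorname{Cov}(F(x),F(y))=D\,I-\tau R\,dd^T/N,\\ \operatorname{Cov}(F(x),Nm(y))=\tau R\,d,\qquad \operatorname{Cov}(Nm(x),Nm(y))=N\tau R .\end{gathered}\tag{S3}$$
The scalar coefficients $D$ and $\tau R$ are evaluated at $\Delta$. They and their first derivatives carry corrections $O(1/N)$, which we absorb in error terms.

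At a single point, $F(x)$, $m(x)$ and $J(x)-m(x)I$ are independent. The last has the law of the traceless part of a real elliptic matrix $X$ with parameters tending to $(\gamma,\tau)$. Parameters $(t,\tau)$ mean $\mathbb EX_{ij}X_{kl}=\frac tN(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})$.

We use the following known facts [12,13]. The singular value distribution of $X+mI$ converges to a law $\nu_{t,m}$. The function $\Phi_t(m)=\int\ln s\;\nu_{t,m}(ds)$ is the logarithmic potential of the uniform law on the ellipse with semi-axes $(1\pm\tau)\sqrt t$, or of the semicircle law if $\tau=1$. In particular,
$$\Phi_t\text{ is }t^{-1/2}\text{-Lipschitz},\qquad\Phi_t\le\Psi_t,\qquad\Phi_t(m)=\Psi_t(m)\ \text{ for }|m|\le(1+\tau)\sqrt t .$$

**Lemma 1.** *Given $K$ and $\varrho$, there is $L$ with the following property. Fix a Lipschitz function $g$ and $\delta>0$. For large $N$, with probability at least $1-e^{-KN}$, for all $x,y\in B(0,\varrho)$:*

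*(a) $\|J(x)\|_{\rm op}\le L$ and $\|J(x)-J(y)\|_{\rm op}\le L\|x-y\|$;*

*(b) for every $\theta\ge N^{-1/8}$, at most $L\theta N$ of the singular values $s_i$ of $J(x)$ are $\le\theta$;*

*(c) $\big|N^{-1}\sum_ig(s_i)-\int g\,d\nu_{\gamma,m(x)}\big|\le\delta$.*

*Proof.* For (a), apply the Dudley and Borell inequalities to $u\cdot\nabla F(x)v$ and $\sqrt N\,u\cdot\nabla^2F(x)[v,w]$, with $u,v,w$ Euclidean unit vectors. The index sets have dimension $O(N)$. By the fourth moment assumption, the standard deviations and the $L^2$ Lipschitz constants are $O(N^{-1/2})$.

At a fixed point, the mean of the count in (b) is at most $C\theta N$. For $\tau=1$ this is the boundedness of the GOE density of states. For $\tau<1$, $X$ has an independent summand with i.i.d. entries of variance $c/N$. Delete $k=\lceil\theta N\rceil$ rows of $X+mI$. For the remaining matrix, $\sum s_i^{-2}$ is the sum of the inverse squared distances from each row to the span of the others [14, Lemma A.4]. Its mean is at most $CN^2/k$. By interlacing, the mean count is at most $k+C\theta^2N^2/k$.

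Gaussian concentration for Lipschitz functions of the singular values now gives (b) and (c) at a fixed point, except with probability $e^{-cN^{3/2}}$. Take a union bound over dyadic $\theta$ and an $N^{-1}$-net of the ball, and use (a). ∎

**Lemma 2.** *Given $L$ and $\delta$, there are $\eta\in(0,\delta/L)$ and $\varepsilon_0>0$ such that, on the event of Lemma 1 with suitable $g$ and tolerance,*
$$\int_{B(x_0,\eta)}\varphi_\varepsilon(f(x))\,dx\le e^{N[\delta-\Phi_\gamma(m(x_0))]}$$
*for large $N$, all $\|x_0\|\le\varrho-1$ and all $e^{-N^{1/10}}\le\varepsilon\le\varepsilon_0$.*

*Proof.* A $k$-dimensional ball of Euclidean radius $r\sqrt N$ has volume at most $(2\pi)^{k/2}e^{Nr^2/2}$. So for small $\varepsilon_0$ we may discard the complement of $\mathcal Z=\{\|f\|\le\varepsilon^{1/3}\}$.

Let $r_*=\max(\varepsilon^{1/5},N^{-1/4})$. Consider a ball $B=B(x,r)$ with $r_*\le r\le\eta$. Let $E$ be spanned by the right singular vectors of $J(x)$ with $s_i>\sqrt r$. Its codimension is $k\le L\sqrt r\,N$. If $L\sqrt\eta\le\frac12$, Lemma 1(a) gives, for $z,z'\in B$,
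$$\|z-z'\|\le2\|(z-z')_{E^\perp}\|+2\|f(z)-f(z')\|/\sqrt r .$$
Cover the projection of $B$ on $E^\perp$ by $33^k$ sets of diameter $r/8$. The inequality shows that $\mathcal Z\cap B$ is covered by $33^k$ balls of radius $r/2$ centred in $B$. By iteration, $\mathcal Z\cap B(x_0,\eta)$ is covered by $e^{CL\sqrt\eta N}$ balls of radius $r\in[r_*,2r_*]$, centred in $B(x_0,2\eta)$.

In one of these balls, let $\Pi$ be the orthogonal projection on $J(x)E$. On each slice parallel to $E$, the map $\Pi f$ is injective, with Jacobian at least $(1-L\sqrt r)^N\prod_{s_i>\sqrt r}s_i$. Integrating first along the slices,
$$\int_B\varphi_\varepsilon(f)\le\varepsilon^{-k/2}e^{Nr^2/2}(1-L\sqrt r)^{-N}\prod_{s_i>\sqrt r}s_i^{-1}.$$
Here $k\ln(1/\varepsilon)/N\le L\sqrt{2r_*}\ln(1/\varepsilon)$ is as small as we wish. By Lemma 1(b),
$$\sum_{s_i>\sqrt r}\ln s_i\ge\sum_i\ln\max(s_i,\sqrt\eta)-L\sqrt\eta\,N .$$
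Apply Lemma 1(c) to the last sum, use $|m(x)-m(x_0)|\le2L\eta$, and take $\eta$ small. ∎

Both lemmas are uniform over the covariances $\Gamma(\cdot+\alpha)$, for $\alpha\ge0$ in a compact interval.

## S3. Basic properties of the smoothed count

### S3.1 Moments and concentration

Fix $\varepsilon$. Let $\langle\cdot\rangle$ be the Gibbs average associated with $Z$, and put $\mathbf f=(f,\sqrt N(m-\bar m))$. Jensen's inequality on $B(0,1)$ gives $\mathbb P(Z\le e^{-uN})\le e^{-cuN}$ for $u\ge C$.

Let $Y(x)$ be $\|x\|$, $\|\mathbf f(x)\|$, $\|\nabla\mathbf f(x)\|_{\rm op}$, or the norm of the derivative of $\mathbf f(x)$ in one of the parameters varied below. By Cauchy–Schwarz and Gaussian tail bounds, the contribution of $\{Y>v\}$ to $\mathbb EZ$ is at most $e^{(C-cv^2)N}$. Hence
$$\mathbb E\langle\mathbf 1\{Y>v\}\rangle\le e^{-cv^2N}\qquad(v\ge C).\tag{S4}$$
The Gaussian Poincaré inequality then gives $\operatorname{Var}\ln Z=O(N)$. We also have
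$$\mathbb P(|\ln Z-NG_N|>\delta N)\le e^{-c(\delta)N}.\tag{S5}$$
To see this, restrict to a large ball by (S4), and let $\bar Z$ be the average of $e^{-|\mathbf f|^2/2\varepsilon}$ over it. The gradient with respect to the underlying white noise satisfies
$$|\nabla\ln\bar Z|^2\le C\langle|\mathbf f|^2/2\varepsilon\rangle\le-C\ln\bar Z,$$
where the last step is positivity of relative entropy. So $\sqrt{-\ln\bar Z}$ is $C$-Lipschitz, and Gaussian concentration gives (S5).

The function $G_N$ is nondecreasing in $\varepsilon$. Indeed, the penalty factor increases with $\varepsilon$. Widening $\varphi_\varepsilon$ amounts to averaging over constant shifts of $f$. Such shifts preserve the law of $Z$ by stationarity, so Jensen's inequality applies.

By (S4), $G_N$ is also Lipschitz in $\bar m$ and in $\arccos\sqrt\tau$. This holds uniformly in $N$, for fixed $\varepsilon$ and bounded $\bar m$.

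### S3.2 A starting point

In the RS formula of [4] at fixed index, the correction to the annealed value vanishes at one particular trace. We start from that trace.

**Lemma 3.** *If $\Gamma''(0)=t$ and $r_0:=\tau t\le1$, then $\liminf_NG_N(\varepsilon,1+r_0)\ge-r_0/2$.*

*Proof.* Let $Z'$ be the part of $Z$ where $|m(x)-1-r_0|\le1/N$. Then $\mathbb EZ'=e^{-Nr_0/2+o(N)}$. In the second moment, integrate over one point at fixed displacement $d$. Stationarity gives
$$\mathbb EZ'^2\le\int\mathbb E\Big[\varphi_{2\varepsilon}(d+F(d)-F(0));\ |m(d)+m(0)-2-2r_0|\le\tfrac2N\Big]\,\mathrm dd .$$
With $\Delta=\|d\|^2/2$, put
$$u=\frac{\varepsilon+D(0)-D(\Delta)}{\Delta},\qquad r=\tau R(\Delta),\qquad h=\frac{2rr_0}{r+r_0}.$$
By (S3), the constraint has probability $e^{-N(r_0-h/2)+o(N)}$. Condition on $m(d)+m(0)=2+2r_0$, and add independent noise of covariance $2\varepsilon I$ to $d+F(d)-F(0)$. The resulting vector has mean $(1+h)d$. Its variance is $2\Delta(u+h)$ along $d$ and $2\Delta u$ in the orthogonal directions.

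The radial volume element is $(4\pi e\Delta)^{N/2}e^{o(N)}\mathrm d\Delta/\Delta$. So the distance $\Delta$ contributes to $\mathbb EZ'^2/(\mathbb EZ')^2$ with exponential rate at most
$$\frac12\left[-\ln u+\frac{(u-1)(1+h)}{u+h}\right].$$
Very small and very large $\Delta$ contribute negligibly, because the variances stay between $2\varepsilon$ and $C$.

The rate increases with $h$.

- For $u\ge1$, use $h\le r_0\le1$ and $\ln u\ge2(u-1)/(u+1)$.
- For $u\le1$, use $h\le\sqrt{rr_0}\le\sqrt u$ and $-\ln u\le(1-u)/\sqrt u$.

In both cases the rate is nonpositive. By the Paley–Zygmund inequality, $Z\ge\frac12\mathbb EZ'$ with probability at least $e^{-o(N)}$. Now apply (S5). ∎

## S4. Flow of the covariance

Fix $\varepsilon$ and consider the covariance $\Gamma(\cdot+\alpha)$. In this section $D$ and $R$ refer to this covariance, and
$$b(\Delta)=\varepsilon+D(0)-D(\Delta).$$
The function $b$ is positive and concave.

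Put $p=-f/\varepsilon$ and $q=-(m-\bar m)/\varepsilon$. For replicas $x_1,x_2,\dots$ drawn from the Gibbs measure, define
$$Q_{12}=\frac{x_1\cdot x_2}N,\qquad C_{12}=\frac{p_1\cdot x_2}N,\qquad P_{12}=\frac{p_1\cdot p_2}N,\qquad X_{12}=q_1+C_{11}-C_{12}.$$
For a function of $\Delta$, the subscript $12$ means evaluation at $\Delta_{12}=\|x_1-x_2\|^2/2$.

Treat $p_l,q_l$ as fixed coefficients. By (S3), the variables $p_l\cdot F(x_l)+Nq_l\,m(x_l)$ for $l=1,2$ have covariance
$$N\big(D_{12}P_{12}+\tau R_{12}X_{12}X_{21}\big).\tag{S6}$$
Differentiating the functions $D$ and $R$ in (S6) gives $-NW_{12}$, where
$$W_{12}=R_{12}P_{12}-\tau R'_{12}X_{12}X_{21}.$$

### S4.1 Perturbation

We use two theorems of Panchenko [15; 16, Section 5]. Let $(\mathsf R_{ll'})$ be a bounded, weakly exchangeable Gram array of $2\times2$ blocks, with deterministic diagonal blocks. Consider the kernels
$$\mathsf K_{ll'}=\prod_i\big(\lambda_i^T\,\mathsf R_{ll'}^{\circ k}\,\lambda_i\big)^{n_i},$$
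where $\circ k$ is an entrywise power and the $\lambda_i\in[-1,1]^2$ are rational. Suppose that for each such kernel and each bounded function $U$ of the first $n$ replicas,
$$n\,\mathbb E[U\mathsf K_{1,n+1}]=\mathbb EU\;\mathbb E\mathsf K_{12}+\sum_{l=2}^n\mathbb E[U\mathsf K_{1l}].\tag{S7}$$
These are the Ghirlanda–Guerra identities. Then $\mathsf R_{12}$ is almost surely symmetric and positive semidefinite, and the array of upper-left entries is ultrametric.

We enforce (S7) for the overlaps of the pair $(x,p)$ by the usual perturbation [16,17]. Enumerate the kernels, and let $h_j(x,p)$ be independent Gaussian polynomials having them as covariances. Add to the exponent in $Z$ the term
$$h=\chi(Q_{11}+P_{11}+q^2)\Big[N^{1/3}\sum_jc_j\theta_jh_j+N^{2/3}\big(\theta_1'Q_{11}+\theta_2'C_{11}+\theta_3'P_{11}+\theta_4'q\big)\Big].$$
All the parameters $\theta$ lie in $[1,2]$. The smooth, compactly supported cutoff $\chi$ equals one on a large interval.

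If $c_j>0$ decreases fast enough, then $\sup|h|=O(N^{5/6})$, and the gradient of $h$ in $(x,p,\sqrt Nq)$ is uniformly $O(N^{1/3})$. Both bounds have Gaussian tails. This has three consequences:

- $G_N$ changes by $o(1)$.
- The bounds (S4) and $\operatorname{Var}\ln Z=O(N)$ persist. In particular $\chi=1$ with Gibbs probability tending to one.
- In each integration by parts below, terms where a derivative falls on $h$ are $o(1)$ after division by $N$.

Let $Y$ be the coefficient in $h$ of one of the parameters $\theta$. In that parameter, $\ln Z$ is convex, fluctuates by $O(\sqrt N)$, and has mean derivative $O(N^{2/3})$. The standard convexity argument [17, Section 3.2] gives
$$\int_1^2\mathbb E\big\langle|Y-\mathbb E\langle Y\rangle|\big\rangle\,d\theta=O(N^{7/12})=o(N^{2/3}).\tag{S8}$$
Call a sequence of parameters $(\alpha,\bar m,\theta)$ *good* if, along it, the integrand in (S8) is $o(N^{2/3})$ for every $Y$. Along a good sequence, $Q_{11},C_{11},P_{11},q_1$ concentrate. Integration by parts in $h_j$ then gives (S7) in any subsequential limit. In such a limit,
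$$C_{12}=C_{21},\qquad X_{12}=X_{21},\qquad P_{12}\ge0,\qquad\Delta_{12}\le\max(\Delta_{13},\Delta_{23}).\tag{S9}$$

Stationarity gives one more identity, valid for all parameters. Replace $f$ by $f-z$, and replace the argument $x$ of $h$ by $x-z$. The law of $\langle p\rangle$ does not depend on $z$. So $\mathbb E\langle z\cdot p\rangle=0$ for standard Gaussian $z$. Integration by parts in $z$ yields
$$\mathbb E\langle P_{11}\rangle-1/\varepsilon=\mathbb E\langle P_{12}\rangle+o(1).\tag{S10}$$

### S4.2 The overlap inequality

**Lemma 4.** *In a limit along a good sequence, suppose that $\Delta_{12}\ge\Delta_0>0$ almost surely. Then*
$$\mathbb E\,W_{12}\le\frac{b(\Delta_0)}{\Delta_0}\,\mathbb E\,P_{12}.$$

*Proof.* Let $\mu$ be a $C^1$ function of $\Delta$, bounded together with its derivative. We derive two identities involving replicas 1 and 3. In each, Gaussian integration by parts acts on the explicit factors, on the two Gibbs weights, and on $Z^{-2}$. The last produces a new replica, labelled 2, with coefficient $-2$.

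First, multiply the vector field $\mu_{13}\,x_3$ by the Gibbs weight of $x_1$. The integral of its divergence in $x_1$ vanishes. The derivative of $\mu_{13}$ contributes $O(1/N)$ after division by $N$. The logarithmic derivative of the weight is $p_1+\sum_ip_{1,i}\nabla F_i(x_1)+Nq_1\nabla m(x_1)$. Integrate the Gaussian factors by parts, using the derivative of (S6) in $x_1$. Covariances at the same point vanish by stationarity. We obtain
$$\mathbb E\big\langle\mu_{13}\,(C_{13}+A_3-2A_2)\big\rangle=o(1),$$
$$A_l=(Q_{l3}-Q_{13})W_{1l}+\tau R_{1l}(C_{13}X_{l1}-C_{l3}X_{1l}).$$

Second, take the scalar product of the identity $x_1+\varepsilon p_1+F(x_1)=0$ with $\mu_{13}\,p_3/N$, and integrate $F(x_1)$ by parts. With $D_\varepsilon=\varepsilon+D(0)$,
$$\mathbb E\Big\langle\mu_{13}\Big(C_{31}+D_\varepsilon P_{13}+D_{13}\big(P_{33}-\tfrac1\varepsilon\big)-2D_{12}P_{23}+B_3-2B_2\Big)\Big\rangle=o(1),$$
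$$B_l=\tau R_{1l}(C_{31}-C_{3l})X_{l1}.$$

Pass to the limit and subtract. By (S9), all the displayed terms containing $C$ cancel. With $\bar P=\mathbb EP_{12}$, (S10) and $D=D_\varepsilon-b$ give
$$\mathbb E\,\mu_{13}\big[\Delta_{13}W_{13}-2(\Delta_{13}-\Delta_{23})W_{12}\big]=\mathbb E\,\mu_{13}\big[D_\varepsilon(P_{13}+\bar P-2P_{23})+2b_{12}P_{23}-b_{13}\bar P\big].$$

Let $\zeta$ be the law of $\Delta_{12}$. By (S7), given the overlaps of replicas 1 and 2, the law of $\Delta_{13}$ is $\frac12\zeta+\frac12\delta_{\Delta_{12}}$. Hence the coefficient of $D_\varepsilon$ has mean zero, and
$$\bar P\,\mathbb E[\mu_{13}b_{13}]=\mathbb E\,P_{12}\,(2\mu_{13}b_{13}-\mu_{12}b_{12}).$$
After relabelling the replicas and symmetrizing in 1 and 2, we find
$$\mathbb E\,W_{12}\big[\mu_{12}\Delta_{12}-(\mu_{13}-\mu_{23})(\Delta_{13}-\Delta_{23})\big]=\mathbb E\,P_{12}\big[\mu_{12}b_{12}-(\mu_{13}-\mu_{23})(b_{13}-b_{23})\big].$$
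By ultrametricity, if $\Delta_{13}\ne\Delta_{23}$ then the larger one equals $\Delta_{12}$. Averaging over replica 3 therefore gives
$$\mathbb E\,W_{12}\,(\mu\star{\rm id})_{12}=\mathbb E\,P_{12}\,(\mu\star b)_{12},\tag{S11}$$
where
$$(\mu\star a)(\Delta)=\mu(\Delta)a(\Delta)-\int_{u<\Delta}\big(\mu(\Delta)-\mu(u)\big)\big(a(\Delta)-a(u)\big)\,\zeta(du).$$

Write $\hat a(\Delta)=\int a(\min(\Delta,u))\,\zeta(du)$. Then $(\mu\star a)'=\mu'\hat a+a'\hat\mu$. Let $\lambda=\widehat{\rm id}$. On an interval $[\Delta_0,C]$ containing the support of $\zeta$, choose
$$\mu(\Delta)=\frac1{\Delta_0}-\int_{\Delta_0}^\Delta\frac{du}{\lambda(u)^2}.$$
This choice comes from the inversion rule for Parisi matrices [18]. Since $\hat\mu'=-\lambda'/\lambda^2$ and $\lambda(\Delta_0)=\Delta_0$, we have $\hat\mu=1/\lambda$. It follows that $\mu\star{\rm id}\equiv1$.

Concavity and $b(0)>0$ give $b(u)\ge u\,b'(\Delta)$ for $u\le\Delta$. Thus $\hat b\ge\lambda b'$, and
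$$(\mu\star b)'=\frac{\lambda b'-\hat b}{\lambda^2}\le0 .$$
So $\mu\star b\le b(\Delta_0)/\Delta_0$. Insert this in (S11) and use $P_{12}\ge0$. ∎

### S4.3 Proof of Proposition 2

**The path.** Suppose first that $\tau<1$. Take $t_0>1$ close to 1, so that $\tau t_0\le1$ and
$$S_0:=\Psi_{t_0}(1+\tau t_0)-\frac{\tau t_0}2=\frac{1-\tau}{4(1+\tau)}(t_0-1)^2+O\big((t_0-1)^3\big)>0 .$$
Write $1+\tau t_0=(1+\tau)\sqrt{t_0}\cos u_0$, and let $\kappa=t_0/T(u_0)$. Then $\kappa\to1$ as $t_0\to1$.

On $[t_0,\gamma]$ put $\bar m(t)=\sqrt\kappa\,m_*(t/\kappa)$, where $m_*$ is the optimal path for $\gamma/\kappa$. This rescaling preserves $S'\,dt$ in (S1). Hence
$$\bar S(t):=\Psi_t(\bar m(t))-\frac{\tau t_0}2-\int_{t_0}^t\frac{\bar m'^2}{2\tau}\ \ge\ S_0,\qquad\bar S(\gamma)=S_0+\Xi_*(\gamma/\kappa,\tau).$$
Moreover $\Phi_t=\Psi_t$ along the path.

**The derivative.** Define $\alpha(t)$ by $\Gamma''(\alpha)=t$. Let $G(t)$ be the perturbed free energy with covariance $\Gamma(\cdot+\alpha(t))$ and trace parameter $\bar m(t)$. Couple the fields by multiplying the component with spectral parameter $s$ by $e^{-s\alpha/2}$. Gaussian integration by parts and (S6) give
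$$\frac{dG}{d\alpha}=\frac12\,\mathbb E\Big\langle W_{12}-t\big(P_{11}-\tfrac1\varepsilon\big)+\tau\Gamma'''(\alpha)\,q^2\Big\rangle-\frac{d\bar m}{d\alpha}\,\mathbb E\langle q\rangle+o(1).$$
Use (S10), $dt/d\alpha=\Gamma'''(\alpha)<0$, and $\tau q^2/2-\bar m'q\ge-\bar m'^2/2\tau$. Then
$$G'(t)\ge-\frac{\bar m'^2}{2\tau}+\frac{\mathbb E\langle tP_{12}-W_{12}\rangle}{2|\Gamma'''(\alpha)|}-o(1).\tag{S12}$$

**No condensation.** Suppose that
$$G(t)+\Psi_t(\bar m(t))\ge S_0/2 .\tag{S13}$$
This is a lower bound on $G$ independent of $\varepsilon$. So there is $\varrho$, independent of $\varepsilon\le1$, such that the Gibbs mass outside $B(0,\varrho-1)$ tends to zero.

Apply Lemma 2 with $\delta=S_0/10$. Since $\Phi_t$ is 1-Lipschitz and $|u|-u^2/2\varepsilon\le\varepsilon/2$, w.h.p. every ball $B(x_0,\eta)$ with $\|x_0\|\le\varrho-1$ contributes at most
$$\exp N\big[2\delta+\varepsilon/2-\Psi_t(\bar m(t))+o(1)\big]$$
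to $Z$. For small $\varepsilon$, (S13) and the variance bound show that this is a vanishing fraction of $Z$. Thus $\Delta_{12}\ge\Delta_0:=\eta^2/2$ with probability tending to one.

The number $\Delta_0$ does not depend on $\varepsilon$. Since $R$ decreases strictly from $R(0)=t$, we have $b(\Delta_0)\le t\Delta_0$ for all small $\varepsilon$, uniformly in $t$. Lemma 4 and (S12) now give
$$G'(t)\ge-\bar m'^2/2\tau-o(1)\tag{S14}$$
along every good sequence that satisfies (S13).

**Integration.** By (S8), Fubini's theorem and Markov's inequality, we can choose $\theta=\theta(N)$ and sets $I_N\subset[t_0,\gamma]$ with two properties. The complement of $I_N$ has measure $o(1)$, and every sequence $t_N\in I_N$ is good. By a subsequence argument, (S14) is uniform over those $t\in I_N$ that satisfy (S13). Everywhere, $G'$ is bounded by (S4).

Lemma 3 gives $G+\Psi\ge S_0-o(1)$ at $t_0$. Up to the first failure of (S13), integration gives $G+\Psi\ge\bar S-o(1)\ge S_0-o(1)$. So (S13) never fails for large $N$, and
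$$\liminf_NG_N(\varepsilon,\bar m(\gamma))\ge\Xi_*(\gamma/\kappa,\tau)-\Psi_\gamma(\bar m(\gamma)).$$
By monotonicity this holds for every $\varepsilon>0$. At fixed $\varepsilon$, use the continuity from S3.1 to let $t_0\to1$. The same continuity, as $\tau\to1$, gives the case $\tau=1$. ∎

## S5. Exact equilibria: proof of part (i)

Write $\bar m=m_*(\gamma)$, $\Phi=\Phi_\gamma(\bar m)=\Psi_\gamma(\bar m)$ and $G_*=\Xi_*-\Phi$. Fix $\delta<\min(1,\Xi_*)/20$, and put $\varepsilon_N=e^{-N^{1/10}}$.

Call a nonnegative variable *negligible* if its mean is at most $e^{-KN}$, where $K=10(|G_*|+1)$. Choose $\mathbb B=B(0,\varrho)$ so that $\int_{\mathbb B^c}\varphi_\varepsilon(f)$ is negligible for all $\varepsilon\le1$.

Let $\mathcal E$ be the event of Lemmas 1 and 2 on $B(0,\varrho+2)$. For large $L$, the variable $\mathbf 1_{\mathcal E^c}\int_{\mathbb B}\varphi_{\varepsilon_N}(f)$ is negligible. To see this, translate the field by $z$ and average over $z\in B(0,1)$. The average of $\int_{B(z,\varrho)}\varphi_{\varepsilon_N}(f(x)-z)\,dx$ is at most $(\varrho+1)^N$ for every sample. All the translates of $\mathcal E$ contain the corresponding event on $B(0,\varrho+3)$, whose complement has probability at most $e^{-KN}(\varrho+1)^{-N}$ for large $L$. Fix this $L$, and the $\eta$ given by Lemma 2.

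### S5.1 Decomposition by degree

Let $n(x)=1+\|x\|^2$. Choose a compact interval $I$ with $\sigma(I)>0$ and $s_0=\min I>0$. Put
$$\omega(x)=\frac1{\sigma(I)}\int_Ie^{-sn(x)/2}\,\sigma(ds),\qquad a_k^2=\frac{\tau\,\sigma(I)\,s_0^k}{k!}.$$
Expand the last factor in $e^{-s\Delta}=e^{-sn(x)/2}e^{-sn(y)/2}e^{s(1+x\cdot y/N)}$. By Cauchy–Schwarz in $s$ and the Schur product theorem, we may write $V=V^\flat+\sum_{k=k_0}^NU_k$, with independent Gaussian summands and
$$\mathbb E\,U_k(x)U_k(y)=Na_k^2\,\omega(x)\omega(y)\,(1+x\cdot y/N)^k .$$

Let $\mathcal K_k(x,y)=\operatorname{Cov}(\nabla U_k(x),\nabla U_k(y))$. On $\mathbb B$, differentiation gives
$$\begin{gathered}\mathcal K_k(x,x)\succeq c\,k\,a_k^2\,n(x)^kI,\qquad\|\mathcal K_k(x,y)\|_{\rm op}\le Ck^2a_k^2\,|1+x\cdot y/N|^{k-2},\\ \operatorname{Var}\big(\operatorname{Tr}\nabla^2U_k(x)\big)\le CNk^4a_k^2\,n(x)^k .\end{gathered}\tag{S15}$$
The lower bound follows by conditioning on $U_k(x)$.

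Define $f^\flat$ and $m^\flat$ using $V^\flat$ in place of $V$. For large $k_0$, the density of $f^\flat(x)$ is at most $C^N$, with $C$ independent of $k_0$. Also $m-m^\flat$ is independent of $f^\flat$, and $N\operatorname{Var}(m-m^\flat)$ is as small as we wish. So the integral of $\varphi_\varepsilon(f)$ over $\mathbb B\cap\{|m-m^\flat|>\delta\}$ is negligible for every $\varepsilon$. Put
$$\mathcal A=\{x\in\mathbb B:\ |m^\flat(x)-\bar m|\le2\delta\}.$$

Reveal $U_k$ as a Brownian motion during the time interval $u\in[k,k+1]$. Let $\mathcal F_u$ be the resulting filtration, with $f^\flat$ known at time $k_0$. Put $f_u=\mathbb E[f\,|\,\mathcal F_u]$ and $C_u(x)=\varepsilon_NI+\operatorname{Cov}(f(x)\,|\,\mathcal F_u)$. We study the continuous martingale
$$M_u=\mathbb E\Big[\int_{\mathcal A}\varphi_{\varepsilon_N}(f)\,\Big|\,\mathcal F_u\Big]=\int_{\mathcal A}w_u(x)\,dx,\qquad w_u(x)=\varphi_{C_u(x)}(f_u(x)).$$

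Let $\xi_u=f_u^TC_u^{-1}f_u$. The density bound and the tail of the $\chi^2_N$ law give a constant $K'$, independent of $k_0$, such that
$$\int_{\mathbb B}w_u\,\xi_u\,\mathbf 1\{\xi_u>K'N\}\,dx\quad\text{is negligible.}\tag{S16}$$
This remains true with any $\varepsilon$ in place of $\varepsilon_N$.

Lemma 2, followed by conditional expectation, gives a negligible variable $Y$ such that, for all $x\in\mathbb B$ and all $u$,
$$\int_{\mathcal A\cap B(x,\eta)}w_u\le e^{N(5\delta-\Phi)}+\mathbb E[Y\,|\,\mathcal F_u].\tag{S17}$$
By Doob's inequality, w.h.p. the last term is at most $e^{-KN/2}$ for all $u$.

### S5.2 Lowering the smoothing

**Initial value.** Take a small fixed $\varepsilon$, depending on $k_0$. The part of $Z$ with $|m-\bar m|>\delta$ is then negligible. By Proposition 2 and (S5), $\int_{\mathcal A}\varphi_\varepsilon(f)\ge e^{N(G_*-\delta)}$ w.h.p. By the conditional Markov inequality, its expectation given $\mathcal F_{k_0}$ is at least $e^{N(G_*-2\delta)}$ w.h.p.

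By (S15), $\operatorname{Cov}(f(x)\,|\,\mathcal F_{k_0})\succeq c(k_0)I$. So replacing $\varepsilon$ by $\varepsilon_N$ lowers the conditional density by a factor of at most $e^{\varepsilon K'N/c(k_0)}$, outside the set discarded in (S16). For small $\varepsilon$ we obtain
$$M_{k_0}\ge e^{N(G_*-3\delta)}\quad\text{w.h.p.}$$

**Quadratic variation.** For $u\in[k,k+1]$ we have $C_u(x)\succeq c\,a_k^2\,n(x)^kI$. This follows from (S15) for degree $k+1$ when $k<N$, and from the term $\varepsilon_NI$ when $k=N$. Hence
$$\|C_u(x)^{-1/2}\mathcal K_k(x,y)\,C_u(y)^{-1/2}\|_{\rm op}\le Ck^2\rho(x,y)^{k-2},\qquad\rho(x,y)=\frac{|1+x\cdot y/N|}{\sqrt{n(x)n(y)}} .$$
Since $n(x)n(y)-(1+x\cdot y/N)^2\ge\|x-y\|^2$, we have $\rho\le\rho_\eta<1$ whenever $\|x-y\|\ge\eta$.

Itô's formula gives $dw_u=-w_u\,(C_u^{-1}f_u)\cdot df_u$. Using $2\sqrt{\xi_u(x)\xi_u(y)}\le\xi_u(x)+\xi_u(y)$,
$$\frac{d[M]_u}{du}\le Ck^2\int_{\mathcal A}w_u(x)\,\xi_u(x)\Big(\rho_\eta^{k-2}M_u+\int_{\mathcal A\cap B(x,\eta)}w_u\Big)dx .$$
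Stop when $M_u$ first falls to $e^{N(G_*-5\delta)}$. By (S16), (S17) and $10\delta<\Xi_*$, w.h.p. the quadratic variation of $\ln M$ between any integer time $l$ and the stopping time is at most
$$CN\sum_{k\ge l}k^2\rho_\eta^{k-2}+e^{-cN}.\tag{S18}$$
The constant $C$ does not depend on $k_0$. Choose $k_0$ so that (S18) is at most $\delta N$ for $l=k_0$.

Now $\ln M$ is a local martingale minus half its quadratic variation. By the maximal inequality, w.h.p. it drops by less than $\delta N$. So the stopping level is not reached. For $l=k_1:=\lfloor N^{1/20}\rfloor$, the bound (S18) is $o(1)$. Therefore, w.h.p.,
$$M_{N+1}\ge\tfrac12M_{k_1}\ge\tfrac12e^{N(G_*-4\delta)}.\tag{S19}$$

### S5.3 Newton's method

We claim that, uniformly on $\mathbb B$,
$$\mathbb P\big(\|J(x)^{-1}\|_{\rm op}>\varepsilon_N^{-1/8}\ \big|\ \mathcal F_{k_1},f(x)\big)=o(1).\tag{S20}$$

The polynomial $(1+z)^{k_1}-(1+z)^2$ has nonnegative coefficients. So $U_{k_1}$ has an independent summand equal to $a_{k_1}\omega$ times a Gaussian quadratic polynomial with covariance $N(1+x\cdot y/N)^2$. The gradient and the upper triangle of the Hessian of this summand have joint covariance at least $a^2I$, where $a=a_{k_1}N^{-C}$. Conditionally, therefore, $J(x)=a(H+H')$. Here $H$ is symmetric with independent standard Gaussian entries on and above the diagonal, and $H'$ is independent of $H$.

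By the Schur complement formula, each principal $2\times2$ block $O$ of $(H+H')^{-1}$ is the inverse of a $2\times2$ matrix of the same form. For a unit vector $e$, adding $z\,ee^T$ to $O^{-1}$ adds $z$ to $1/(e^TOe)$. Thus $\mathbb P(|e^TOe|>v)\le C/v$. Using the two diagonal entries of $O^{-1}$ in turn gives $\mathbb P(|\det O|>v^2)\le C/v$. Since
$$\det O=\det\tfrac12(O+O^T)+\tfrac14(O_{12}-O_{21})^2,$$
each entry of $O$ exceeds $v$ in absolute value with probability at most $C/v$. The probability in (S20) is thus at most $N^C\varepsilon_N^{1/8}/a_{k_1}$, which tends to zero.

By (S20) and the conditional Markov inequality, the points with $\|J^{-1}\|_{\rm op}>\varepsilon_N^{-1/8}$ contribute at most $\frac14M_{k_1}$ to $M_{N+1}$, w.h.p. The points with $\|f\|>\varepsilon_N^{1/3}$ contribute negligibly. By (S19), the remaining points of $\mathcal A$ with $|m-m^\flat|\le\delta$ carry mass at least $e^{N(G_*-5\delta)}$.

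At each such point, $L\|J^{-1}\|_{\rm op}^2\|f\|\le L\varepsilon_N^{1/12}\to0$. On $\mathcal E$, the Newton–Kantorovich theorem gives a zero of $f$ at distance $o(1)$. By Lemma 2, the points attached to any one zero carry mass at most $e^{N(5\delta-\Phi)}$. Hence $\mathcal N\ge e^{N(\Xi_*-10\delta)}$ w.h.p. Since $\delta$ was arbitrarily small, part (i) follows. ∎

## S6. Multiscale fields: proof of part (ii)

For the covariance (3), write $F=\sum_{j=1}^nF_j$ with independent summands. Put $f_j=x+\sum_{i\le j}F_i$, $m_j=N^{-1}\operatorname{Tr}\nabla f_j$ and $m_0=1$. Define
$$S_j(x)=\Psi_{j\gamma/n}(m_j(x))-\frac n{2\tau\gamma}\sum_{i\le j}\big(m_i(x)-m_{i-1}(x)\big)^2 .$$
As a function of $(m_1,\dots,m_j)$, this is a quadratic with negative definite leading part.

For $\theta>0$ let $g_\theta(s)=\frac12\ln(s^2+\theta^2)$. By Dini's theorem, $\int g_\theta\,d\nu_{t,m}\downarrow\Phi_t(m)$ locally uniformly in $m$ as $\theta\to0$. Gaussian concentration of $\sum_ig_\theta(s_i)$ therefore gives
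$$\mathbb E\big[\,|\det J|\ \big|\ m_1,\dots,m_n\big]\le e^{N(\Psi_\gamma(m_n)+o(1))}.$$
For large $|m_n|$ this follows instead from the bound $(C+|m_n|)^N$.

By the Kac–Rice formula [19, Chapter 6], the mean number of zeros in a set $A$, with $(m_1,\dots,m_n)$ in a closed set $\mathcal C$, is at most
$$\mathbb P(-F(0)\in A)\,\exp N\Big(\sup_{\mathcal C}S_n+o(1)\Big).\tag{S21}$$
Put $\epsilon=1/n$. For large $\Lambda$, (S21) shows that w.h.p. every zero lies in $B(0,1)$ and has $S_n\ge-\epsilon$. In particular its traces lie in a compact set independent of $\Lambda$.

**Claim.** *For large $\Lambda$, w.h.p. every zero has $S_j\ge-\epsilon$ for all $j<n$.*

*Proof.* Rescale each $F_i$ and argue as in Lemma 1(a). W.h.p., on $B(0,2)$,
$$\|F_i\|\le C_n\Lambda^{-i/2}\sqrt{\ln\Lambda},\qquad\operatorname{Lip}(\nabla F_i)\le C_n\Lambda^{i/2}\sqrt{\ln\Lambda}.$$
Let $x$ be a zero of $f$. Put $J_j=\nabla f_j(x)$ and $\varepsilon=\Lambda^{-j-1/2}$. Consider the ellipsoid $z^T(J_j^TJ_j+\theta^2)z\le2\varepsilon N$. On it, the bounds above give
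$$\|f_j(x+z)-J_jz\|\le o_\Lambda(1)\sqrt\varepsilon,\qquad|m_i(x+z)-m_i(x)|\le o_\Lambda(1)\quad(i\le j),$$
where $o_\Lambda(1)\to0$ as $\Lambda\to\infty$ at fixed $n$ and $\theta$. The integral of $\varphi_\varepsilon(f_j(x+z))$ over the ellipsoid is therefore at least
$$\tfrac12e^{-o_\Lambda(1)N}\det(J_j^TJ_j+\theta^2)^{-1/2}\ge e^{-N[\Psi_{j\gamma/n}(m_j(x))+\epsilon/4]}.$$
The last step uses Lemma 1(c), with $\theta$ small and then $\Lambda$ large.

Consequently, a zero with $S_j<-\epsilon$ forces
$$\int\varphi_\varepsilon(f_j(y))\,e^{N\Psi_{j\gamma/n}(m_j(y))}\,\mathbf 1\{S_j(y)\le-3\epsilon/4\}\,dy\ge e^{-N\epsilon/2}.$$
But $f_j(y)$ is independent of the traces at $y$, and $\int\mathbb E\,\varphi_\varepsilon(f_j(y))\,dy=1$. So the mean of this integral is at most $e^{-3N\epsilon/4+o(N)}$. Markov's inequality proves the claim. ∎

By the claim and (S21), w.h.p. $\mathcal N\le e^{N(\Xi^{(n)}+1/n)}$, where
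$$\Xi^{(n)}=\sup\{S_n:\ S_j\ge-1/n\text{ for all }j\le n\}.$$
Interpolate near-maximizers linearly, with value $m_j$ at time $j\gamma/n$. The condition $S_n\ge-1$, together with $(m_n-1)^2\le\gamma\int m'^2$, bounds these paths in $H^1$. Along a subsequence realizing $\limsup_n\Xi^{(n)}$, they converge uniformly and weakly in $H^1$.

By lower semicontinuity of $\int m'^2$, the limit path is feasible and has $S(\gamma)\ge\limsup_n\Xi^{(n)}$. Proposition 1 gives $\limsup_n\Xi^{(n)}\le\Xi_*$, which proves part (ii). ∎
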